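# A Square-Root Limit on Distributed Channel Access with Limited Spectrum Sensing for Multiple Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much throughput $U$ secondary users (SUs) can obtain when they cannot exchange information within a slot. Channel states are independent across channels and slots. Each SU senses up to $M$ channels at once and accesses up to $K$ of them. Xu et al. proposed logarithmic-regret policies for this model, with a distributed benchmark that gives the SUs disjoint sensing sets. We determine, up to a factor $\sqrt{\ln M}$, how far that benchmark can be improved when sensing is accurate. Suppose that $K$ is fixed, $U\ge M$ with $M$ large, idle probabilities are bounded away from 0 and 1, and the demand $UK$ equals the mean number of idle channels. Disjoint sensing then loses a constant fraction of the demand. With known statistics and sensing errors of probability at most $1/(\sqrt M\ln M)$, a clustered policy loses a fraction $O(1/\sqrt M)$. Our main result is that every distributed policy loses a fraction $\Omega(1/\sqrt{M\ln M})$, whatever its sensing sets, collisions and sensing accuracy. The proof rests on a new covariance inequality for sums of functions of few variables, obtained by counting dimensions.

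**Keywords:** Multi-user channel sensing and access · Throughput lower bound · Polynomial method

## 1 Introduction

In a cognitive radio network, secondary users (SUs) transmit on channels that the primary users leave idle. Hardware lets each SU sense only some of the channels in a slot. A central agent can pool the sensing results and match the SUs to the idle channels. Without such an agent, each SU must find an idle channel that nobody else will take, using only its own view.

Policies for this problem are usually judged by their regret against a genie-aided rule that knows the channel statistics. For one SU with imperfect sensing, logarithmic regret was obtained in [2]. For multiple SUs that each sense one channel, it was obtained in [3], and later work showed that collision feedback lets distributed SUs match centralized performance [4,5]. Xu, Zhang, Yan and Wang [1] considered $U$ SUs that each sense $M$ channels and access up to $K$ of them. Their distributed genie-aided rule [1, Lemma 3] assigns disjoint channel sets to the SUs.

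Several works bear on the choice of this benchmark. Zuo et al. [6] also use disjoint sets, and show that finding the best ones is NP-hard. Tan and Le [7] show that overlapping sets can raise the throughput, but they resolve contention on a control channel. In another setting, Berger et al. [9] give assignment rules that change little when the available tasks change, and we use one of their rules. We know of no earlier result that limits the gain from arbitrary overlapping sets as a function of $M$.

Such a limit is not immediate. If groups of SUs share separate pools of $M$ channels, the fluctuation in each pool causes a relative loss of order $1/\sqrt M$, as in classical resource pooling [8]. With overlapping sets, however, the outcome on one channel can depend on far more than $M$ channels. A policy might average fluctuations over these larger regions, or concentrate its errors in rare collisions of many SUs. We show that, near full load, such policies gain at most a logarithmic factor.

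Our method descends from Smolensky's dimension argument [10]; see [11] for an exposition. That argument bounds the covariance between a polynomial's nonzero set and the sum of its variables linearly in the degree. It gives the level-one Fourier bound of [12] and has recently been extended to higher levels [13]. In our problem, a linear bound yields only a relative loss of $\Omega(1/M)$. A bound by the square root of the degree is false in general [14]. We prove instead a bound of $O(\sqrt{M\ln(2m)})$ for a sum of $m$ arbitrary functions of $M$ variables each. To our knowledge this inequality is new.

The contributions are as follows.

(i) For arbitrary idle probabilities, we bound the loss of every distributed policy from below (Theorem 2). The bound is informative when the demand $UK$ is close to the mean number of idle channels.

(ii) We give a clustered policy (Theorem 1). At full load, with perfect sensing and fixed $K$, it matches the lower bound up to a factor $O(\ln M)$ and explicit additive terms.

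(iii) For large $M$, $U\ge M$ and idle probabilities bounded away from 0 and 1, the gap narrows to $O(\sqrt{\ln M})$ (Theorem 3). If moreover $U\ge M^2$ and sensing errors have probability at most $1/M$, every distributed policy has linear regret against the best centralized one.

Section 2 sets out the model. Section 3 presents the clustered policy, and Sect. 4 proves the lower bound and compares the benchmarks. Section 5 evaluates the bounds numerically.

## 2 System Model and Problem Formulation

Time is slotted, and there are $N$ channels and $U$ SUs. In a given slot, $S_i=1$ if channel $i$ is idle and $S_i=0$ otherwise. The states are independent across channels and slots, with $\mathbb P(S_i=1)=\theta_i$. We write
$$\mu=\sum_i\theta_i,\qquad \sigma_i=\sqrt{\theta_i(1-\theta_i)}.$$

At the start of a slot, SU $u$ chooses a set $A_u$ of at most $M$ channels, where $M\ge3$, and senses them simultaneously. A busy channel is reported busy with probability $P_d$, and an idle channel is reported busy with probability $P_f$. Readings are independent given the states. We put $\varepsilon=\max\{1-P_d,P_f\}$.

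The SU then accesses at most $K$ channels of $A_u$. An idle channel accessed by exactly one SU yields reward 1, and any other channel yields 0.

In a *distributed policy*, an SU learns nothing about the current slot before transmitting except its own readings. We impose no other restriction. The SUs may know every $\theta_i$, have identities, share random bits and see the complete history of earlier slots. In particular, the distributed learning policy of [1] is included. In a *centralized policy*, an agent collects the current readings and assigns up to $K$ channels to each SU.

Let $r$ be the expected total reward in a slot. It is at most $UK$ and at most $\mu$, so we define the *loss* in that slot as
$$L=\min\{UK,\mu\}-r. \tag{1}$$
The network is at *full load* when $UK=\mu$. Both of our bounds are expressed through
$$\Phi_\ell=\sum_{i=1}^N\min\left\{\frac{\sigma_i}{\sqrt{M\ell}},\ \frac{\sigma_i^2}{\ell}\right\},\qquad \ell\ge1. \tag{2}$$

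*Notation:* $[q]=\{1,\dots,q\}$ and $x_+=\max\{x,0\}$. The indicator function is $\mathbb I[\cdot]$, and $\triangle$ denotes symmetric difference.

## 3 Clustered Sensing and Access for Multiple SUs

We first show what overlapping sets can achieve. Algorithm 1 is a genie-aided rule: it uses the $\theta_i$, distinct identities and shared random bits. Within a cluster it applies the random-permutation assignment of Berger et al. [9].

**Algorithm 1.** Clustered Sensing and Access

1. Keep the channels with $\theta_i\ge1/M$, and let $n$ be their number. Sort them by decreasing $\sigma_i$. Cut the list into $G=\lceil n/M\rceil$ clusters of size $M$, the last possibly smaller.
2. Let $\mu_g$ be the mean number of idle channels in cluster $g$. Give the clusters $\lfloor\mu_g/K\rfloor$ SUs each, in order, until the SUs run out. Any remaining SUs stay silent.
3. If cluster $g$ has $U_g$ SUs, create turns $s=1,\dots,KU_g$ and give $K$ turns to each SU. Draw an independent, shared, uniformly random ordering $\pi_s$ of the cluster for each turn.
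4. For a subset $X$ of the cluster, put $X_0=X$. Let $b_s(X)$ be the first element of $X_{s-1}$ in $\pi_s$, or "silent" if $X_{s-1}$ is empty. Put $X_s=X_{s-1}\setminus\{b_s(X)\}$.
5. Each SU senses its whole cluster, takes $X$ to be the channels it sensed idle, and accesses $b_s(X)$ for each of its own turns $s$.

The next lemma controls the effect of sensing errors. Its coupling is the one used in [9, Sect. 2.1].

**Lemma 1.** *Suppose cluster $g$ has $n_g$ channels, of which $Y_g$ are idle. Its expected reward is at least $\mathbb E\min\{KU_g,Y_g\}-2\varepsilon n_g(2+\ln M)$.*

*Proof.* Condition on the set $I$ of idle channels in the cluster. Call turn $s$ *wrong* if $b_s(X)\ne b_s(I)$, where $X$ is the view of its owner. Put $d=|I\triangle X|$. The conditional law of $d$ is the same for all owners, and its mean is at most $\varepsilon n_g$.

Consider the first element of $I_{s-1}\cup X_{s-1}$ in $\pi_s$. If it lies in both sets, both lose it and the turn is not wrong. Otherwise, removing it shrinks the symmetric difference by one, and the removal from the other set enlarges it by at most one. Hence $|I_s\triangle X_s|\le d$ for all $s$.

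Given $X$, a turn $s\le|I|$ is therefore wrong with probability at most $d/(|I|-s+1)$. A turn $s>|I|$ is wrong only if $d\ge s-|I|$. Summing over the turns, the expected number of wrong turns is at most $\varepsilon n_g(1+\ln M)+\varepsilon n_g$.

With no wrong turn, the reward is $\min\{KU_g,Y_g\}$. Each wrong turn forfeits at most its own reward and that of one correct turn. ∎

**Theorem 1.** *The loss of Algorithm 1 satisfies*
$$L\le 2\Phi_1+\frac{2Kn}{M}+K+\sqrt M+2\varepsilon n(2+\ln M). \tag{3}$$

*Proof.* Let $\mu_0$ be the sum of $\theta_i$ over the discarded channels, and let $v_g=\operatorname{Var}Y_g$. By Step 2,
$$K\sum_gU_g\ge\min\{UK,\mu\}-\mu_0-KG.$$
Since $KU_g\le\mu_g$, we also have
$$\mathbb E\min\{KU_g,Y_g\}\ge KU_g-\mathbb E(\mu_g-Y_g)_+\ge KU_g-\tfrac12\sqrt{v_g}.$$
Lemma 1 now gives
$$L\le\mu_0+KG+\tfrac12\sum_g\sqrt{v_g}+2\varepsilon n(2+\ln M). \tag{4}$$

Let $\varphi_i=\min\{\sigma_i/\sqrt M,\sigma_i^2\}$. A discarded channel has $\sigma_i^2<1/M$, so $\theta_i\le2\sigma_i^2=2\varphi_i$. Every channel satisfies $\sigma_i/\sqrt M\le\varphi_i+1/M$.

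We have $\sqrt{v_1}\le\sqrt M/2$. For $g\ge2$, the sorting shows that $\sqrt{v_g}$ is at most the sum of $\sigma_i/\sqrt M$ over cluster $g-1$. Consequently,
$$\mu_0+\tfrac12\sum_g\sqrt{v_g}\le2\Phi_1+\frac n{2M}+\frac{\sqrt M}4.$$
Substituting this and $G\le n/M+1$ into (4) proves (3). ∎

## 4 Lower Bound for Distributed Sensing and Access

The argument starts from a conservation law. When $K=1$, the number of wasted idle channels minus the number of unsuccessful SUs equals $\sum_iS_i-U$. The waste and failure events must therefore be correlated with the total supply of idle channels. We first show that each such event can carry only a limited correlation in proportion to its probability. It follows that many of these events must occur.

### 4.1 A Covariance Inequality

Fix weights $w_i\ge0$ and a number $\beta\ge0$. For $A\subseteq[N]$, define
$$W_A=\sum_{i\in A}w_iS_i,\qquad W=W_{[N]},\qquad \eta(A)=\mathbb E\big(|W_A-\mathbb EW_A|-\beta\big)_+ .$$

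For Lemmas 2 and 3, assume that $\theta_i=p_i/q$ with integers $0<p_i<q$. Give $\Omega=[q]^N$ the uniform distribution. A *marking* is a family $B=(B_1,\dots,B_N)$ with $B_i\subset[q]$ and $|B_i|=p_i$. Its height function is
$$h_B(\omega)=\sum_iw_i\,\mathbb I[\omega_i\in B_i].$$
We fix one marking $B^0$ and realize $S_i=\mathbb I[\omega_i\in B_i^0]$, so that $W=h_{B^0}$.

Let $P_i\subset\mathbb R^{[q]}$ be the space of polynomials of degree less than $q-p_i$. Extend a basis of $P_i$ to a basis of $\mathbb R^{[q]}$, and call the $p_i$ added elements *heavy*. Products with one basis element from each coordinate form a basis of $V=\mathbb R^\Omega$. The *weight* of a product is the sum of $w_i$ over its heavy factors.

For real $x$, let $V_x$ be the span of the products of weight at most $x$. This space does not depend on the chosen bases. Indeed, it is the sum of the spaces
$$\bigotimes_{i\in J}\mathbb R^{[q]}\otimes\bigotimes_{i\notin J}P_i$$
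over all $J$ with $\sum_{i\in J}w_i\le x$.

**Lemma 2.** *For every marking $B$ and every real $x$, restriction to $\{h_B\le x\}$ is a bijection from $V_x$ onto the real functions on that set.*

*Proof.* We choose a basis for coordinate $i$ indexed by $a\in[q]$. For $a\notin B_i$, take the polynomial in $P_i$ that equals 1 at $a$ and 0 elsewhere on $[q]\setminus B_i$. For $a\in B_i$, take the indicator of $a$, which is heavy.

The product $e_\alpha$ indexed by $\alpha\in\Omega$ has weight $h_B(\alpha)$, and $e_\alpha(\alpha)=1$. If $\omega\ne\alpha$ and $e_\alpha(\omega)\ne0$, then $\{i:\omega_i\in B_i\}$ strictly contains $\{i:\alpha_i\in B_i\}$. Order the points of $\{h_B\le x\}$ by their number of marked coordinates. The matrix $(e_\alpha(\omega))$ on these points is then triangular with unit diagonal. ∎

For $F\in V$, let $\rho_x(F)$ be the rank of the linear map
$$V_x\longrightarrow V/V_{x+2\beta},\qquad f\longmapsto Ff+V_{x+2\beta}.$$
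The map is additive in $F$, so $\rho_x(F+F')\le\rho_x(F)+\rho_x(F')$. The next lemma is the key step. Multiplication by a function of the coordinates in $A$ raises the weight by more than $2\beta$ only on a part of small rank, provided that $\beta$ exceeds the typical *fluctuation* of $W_A$.

**Lemma 3.** *If $F$ depends only on the coordinates in $A$, then $\int_{\mathbb R}\rho_x(F)\,dx\le q^N\eta(A)$.*

*Proof.* Construct $V^A$ and $V_x^A$ in the same way on $[q]^A$. Counting basis products gives $\dim V_x^A=q^{|A|}\,\mathbb P(W_A\le x)$.

Let $e$ range over the $q^{N-|A|}$ basis products in the other coordinates, and let $w(e)$ be the weight of $e$. Then
$$V=\bigoplus_eV^A\otimes e,\qquad V_x=\bigoplus_eV^A_{x-w(e)}\otimes e .$$
Multiplication by $F$ preserves each $V^A\otimes e$. Thus the map defining $\rho_x(F)$ is a direct sum of maps $V_y^A\to V^A/V^A_{y+2\beta}$, with $y=x-w(e)$. The rank of each is at most the smaller of the dimensions of its domain and its target. Integrating over $x$ gives
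$$\int\rho_x(F)\,dx\le q^N\int\min\{\mathbb P(W_A\le y),\ \mathbb P(W_A>y+2\beta)\}\,dy.$$
Use the first probability for $y<\mathbb EW_A-\beta$ and the second otherwise. The integral on the right is then at most
$$\mathbb E(\mathbb EW_A-\beta-W_A)_++\mathbb E(W_A-\mathbb EW_A-\beta)_+=\eta(A).\qquad∎$$

**Lemma 4.** *Let $\theta_1,\dots,\theta_N\in[0,1]$ be arbitrary. Let $F=F_1+\dots+F_m$, where $F_k$ is any real function of $(S_i)_{i\in A_k}$. Then*
$$\big|\operatorname{Cov}(\mathbb I[F\ne0],W)\big|\le2\beta\,\mathbb P(F\ne0)+\sum_{k=1}^m\eta(A_k). \tag{5}$$

*Proof.* Both sides are continuous in the $\theta_i$, so we may assume the rational setting above. Let $Z=\{\omega:F(\omega)\ne0\}$, and let $B,B'$ be any two markings.

By Lemma 2 for $B$, restricting the space $FV_x$ to $\{h_B\le x\}$ yields every function on that set that vanishes outside $Z$. Hence
$$\dim FV_x\ge|Z\cap\{h_B\le x\}|.$$
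A function in $FV_x\cap V_{x+2\beta}$ vanishes outside $Z$. By Lemma 2 for $B'$, it is determined by its values on $\{h_{B'}\le x+2\beta\}$. Hence
$$\dim(FV_x\cap V_{x+2\beta})\le|Z\cap\{h_{B'}\le x+2\beta\}|.$$
The two dimensions differ by exactly $\rho_x(F)$. Therefore
$$|Z\cap\{h_B\le x\}|-|Z\cap\{h_{B'}\le x+2\beta\}|\le\sum_k\rho_x(F_k).$$

Integrate this inequality over $x$. Each $\omega\in Z$ contributes $h_{B'}(\omega)-h_B(\omega)-2\beta$ to the left side. Dividing by $q^N$ and applying Lemma 3, we obtain
$$\mathbb E\big[\mathbb I[Z]\,(h_{B'}-h_B)\big]\le2\beta\,\mathbb P(Z)+\sum_k\eta(A_k). \tag{6}$$
For each fixed $\omega$, the average of $h_B(\omega)$ over all markings is $\sum_iw_i\theta_i=\mathbb EW$. Taking $B'=B^0$ and averaging (6) over $B$ bounds the covariance from above. Exchanging the roles of $B$ and $B'$ bounds it from below. ∎

For unit weights and $|A_k|\le M$, take $\beta=\sqrt{M\ln(2m)}$. By Hoeffding's inequality, the right side of (5) is then $O(\sqrt{M\ln(2m)})$, regardless of $N$ and of how the sets overlap.

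### 4.2 Single Channel Access ($K=1$)

We now apply Lemma 4 to the failure and waste events of a deterministic rule.

**Lemma 5.** *Fix sets $A_u$ with $|A_u|\le M$. Suppose that each SU $u$ either stays silent or accesses one channel of $A_u$, as a deterministic function of $(S_i)_{i\in A_u}$. Then*
$$U+\mu-2r\ge\frac{\Phi_{\ln M}}{16}-\frac{3U}{M^2}. \tag{7}$$

*Proof.* **Removing crowded channels.** Call a channel *crowded* if more than $M^3$ SUs sense it. There are at most $U/M^2$ such channels. Modify the rule so that an SU stays silent whenever it would have accessed a crowded channel. Let $Q$ be the reward of the modified rule and $r'=\mathbb EQ$. Then $r'\ge r-U/M^2$.

**Failure and waste.** Let $a_{u,i}$ indicate that SU $u$ accesses channel $i$ under the modified rule. Define
$$D_u=\Big(1-\sum_{i\in A_u}S_ia_{u,i}\Big)+\sum_{v\ne u}\Big(\sum_ia_{u,i}a_{v,i}\Big),\qquad E_i=\sum_{u:\,i\in A_u}S_ia_{u,i}-S_i.$$
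Every bracket in $D_u$ is nonnegative, and $D_u\ne0$ exactly when SU $u$ earns no reward. Likewise, $E_i\ne0$ exactly when channel $i$ is idle but yields no reward. Thus
$$\sum_u\mathbb I[D_u\ne0]=U-Q,\qquad\sum_i\mathbb I[E_i\ne0]=\sum_iS_i-Q. \tag{8}$$

The bracket indexed by $v$ depends only on the states in $A_u\cup A_v$. It vanishes identically unless $u$ and $v$ share an uncrowded channel. So $D_u$ is a sum of at most $1+M(M^3-1)\le M^4$ terms, each depending on at most $2M$ states.

Apart from the terms $-S_i$, the functions $E_i$ contain at most $UM$ terms altogether, each depending on at most $M$ states. Excluding the terms $-S_i$, there are therefore at most $2UM^4$ terms in all the $D_u$ and $E_i$.

**Choice of weights.** Put $\ell=\ln M>1$, $\beta=8$ and
$$w_i=\min\left\{\frac1{\sigma_i\sqrt{M\ell}},\ \frac1\ell\right\},$$
with $w_i=1/\ell$ when $\sigma_i=0$. Then $\sum_iw_i\sigma_i^2=\Phi_\ell$. Since $w_i<\beta$, we have $\eta(\{i\})=0$, so the terms $-S_i$ add nothing to the sum in (5).

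Let $|A|\le2M$ and $Y=W_A-\mathbb EW_A$. We have $|\ell w_i(S_i-\theta_i)|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. It follows that
$$\mathbb Ee^{\pm\ell Y}\le\exp\Big(\ell^2\sum_{i\in A}w_i^2\sigma_i^2\Big)\le e^{2\ell}=M^2.$$
The inequality $z_+\le e^{\ell z}/(e\ell)$ then gives
$$\eta(A)\le\frac{2M^2\cdot M^{-8}}{e\ell}\le M^{-6}.$$

**Conservation.** Subtracting the identities in (8) gives
$$\sum_iS_i-U=\sum_i\mathbb I[E_i\ne0]-\sum_u\mathbb I[D_u\ne0].$$
Take the covariance of both sides with $W$. The left side gives $\Phi_\ell$. On the right, apply Lemma 4 to each indicator, and sum the probabilities using (8). We obtain
$$\Phi_\ell\le16\big[(\mu-r')+(U-r')\big]+2UM^4\cdot M^{-6}.$$
Together with $r'\ge r-U/M^2$, this implies (7). ∎

### 4.3 Multiple Channel Access ($K\ge1$)

Sensing errors, learning and multiple access all reduce to Lemma 5.

**Theorem 2.** *Let $M\ge3$, and let $N$, $U$, $K$, $P_d$, $P_f$ and the idle probabilities be arbitrary. In every slot, every distributed policy satisfies*
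$$L\ge\frac{\Phi_{\ln M}}{32}-\frac{|UK-\mu|}{2}-\frac{2UK}{M^2}. \tag{9}$$

*Proof.* Fix a slot. For each SU and channel, generate in advance the reading that would occur if the channel were idle and the reading that would occur if it were busy. Condition on these bits, on the past and on all the random bits of the policy. All of these are independent of the current states, whose law is therefore unchanged.

Each $A_u$ is now fixed, and the action of SU $u$ is a deterministic function of $(S_i)_{i\in A_u}$. Replace SU $u$ by $K$ virtual SUs with the same sensing set. The $k$-th accesses the $k$-th smallest channel accessed by $u$, if there is one. This leaves the reward unchanged.

Apply Lemma 5 to the $UK$ virtual SUs and average over the conditioning. Finally, use the identity $2L=UK+\mu-2r-|UK-\mu|$. ∎

Theorems 1 and 2 nearly match for every vector of idle probabilities. A channel with $1/M\le\theta_i<1/2$ contributes at least $1/(2M)$ to $\Phi_1$, and at most $2\mu$ channels have $\theta_i\ge1/2$. Hence $n/M\le2\Phi_1+2\mu/M$. Also, $\Phi_{\ln M}\ge\Phi_1/\ln M$. At full load and with perfect sensing, the least loss $L^*$ of a distributed policy therefore obeys
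$$\frac{\Phi_1}{32\ln M}-\frac{2\mu}{M^2}\le L^*\le(4K+2)\Phi_1+\frac{4K\mu}{M}+K+\sqrt M. \tag{10}$$

### 4.4 Comparison of the Benchmarks

The next theorem allows any number of almost always busy channels. It thus covers instances with $N\ge UM$ and distinct idle probabilities, as in [1].

**Theorem 3.** *Fix $K$ and $\gamma\in(0,1/2]$. There are positive constants $c_1,c_2,M_0$, depending only on $K$ and $\gamma$, with the following property. Let $U\ge M\ge M_0$ and $|UK-\mu|\le K$. Suppose that $\gamma\le\theta_i\le1-\gamma$ for all channels except a set whose idle probabilities sum to at most 1. Then:*

*(a) Every distributed policy with pairwise disjoint sensing sets has $L\ge c_1U$.*

*(b) Every distributed policy has $L\ge c_1U/\sqrt{M\ln M}$.*

*(c) If $\varepsilon\le1/(\sqrt M\ln M)$, Algorithm 1 has $L\le c_2U/\sqrt M$.*

*(d) If $\varepsilon\le1/M$ and $U\ge M^2$, every distributed policy has regret at least $c_1tU/\sqrt{M\ln M}$ over $t$ slots against the best centralized policy.*

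*Proof.* Call the channels outside the exceptional set *regular*. Their number $n_0$ satisfies $UK-K-1\le n_0\le2UK/\gamma$, so $n_0=\Theta(U)$.

(a) Condition on the sensing sets. If SU $u$ senses $m_u$ regular channels, all of them are busy with probability at least $\gamma^{m_u}$. Disjointness gives $\sum_um_u\le n_0$, so $\sum_u\gamma^{m_u}\ge U\gamma^{2K/\gamma}$ by convexity. The exceptional channels yield expected reward at most 1. Hence $L\ge UK\gamma^{2K/\gamma}-K-1$.

(b) A regular channel has $\sigma_i^2\ge\gamma/2$. For large $M$, this gives
$$\Phi_{\ln M}\ge\frac{n_0\sqrt{\gamma/2}}{\sqrt{M\ln M}}.$$
The terms subtracted in (9) total at most $K/2+2UK/M^2$, which is of smaller order because $U\ge M$.

(c) Algorithm 1 keeps at most $M$ exceptional channels, so $n\le n_0+M=O(U)$. Also, $\Phi_1\le n_0/(2\sqrt M)+1$. Every term of (3) is then $O(U/\sqrt M)$.

(d) For large $M$ we have $n_0\le UM$. A central agent can thus have each regular channel sensed once, and assign up to $UK$ of those sensed idle. Let $Y$ be the number of idle regular channels. The reward is at least $\min\{UK,Y\}$ minus the number of sensing errors. Since $\mathbb EY\ge\mu-1$ and $\operatorname{Var}Y\le n_0/4$, the loss is at most
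$$1+\frac{\sqrt{n_0}}4+\varepsilon n_0=O(U/M).$$
Subtract this from the bound in (b), sum over the slots, and decrease $c_1$ if necessary. ∎

Part (d) does not contradict the logarithmic regret stated in [1], which is measured against a disjoint rule. Under the conditions of (c), that rule can be outperformed by $\Omega(U)$ per slot. Part (b) shows where such improvement must stop.

## 5 Numerical Results

We evaluate the formulas for $\theta_i=1/2$, $K=1$, $N=2U$ and perfect sensing, with $M$ even and dividing $N$. No simulation is involved. By convexity, the best disjoint rule gives two channels to each SU and loses $1/4$ per SU. Algorithm 1 loses exactly
$$\frac2M\,\mathbb E\Big(\frac M2-\operatorname{Bin}\big(M,\tfrac12\big)\Big)_+=\binom M{M/2}2^{-M-1}\sim\frac1{\sqrt{2\pi M}}$$
per SU. For the values of $M$ in Table 1, Theorem 2 gives $L/U\ge1/(32\sqrt{M\ln M})-2/M^2$.

**Table 1.** Loss per SU and slot.

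| $M$ | Best disjoint rule | Algorithm 1 | Lower bound for all distributed policies |
|---|---|---|---|
| 64 | 0.25 | 0.0497 | 0.0014 |
| 256 | 0.25 | 0.0249 | 0.00079 |
| 1024 | 0.25 | 0.0125 | 0.00036 |

The constant in the lower bound has not been optimized. The theorem identifies the rate of decay rather than the numerical value of the loss.

## 6 Conclusion

We have bounded the throughput of all distributed policies that sense $M$ independent channels simultaneously. Under the full-load and accuracy conditions of Theorem 3, the optimal loss per SU lies between constant multiples of $1/\sqrt{M\ln M}$ and $1/\sqrt M$. Its exponent in $M$ is therefore exactly $-1/2$, and separate clusters attain that exponent.

We have not removed the factor $\sqrt{\ln M}$. The lower bound holds for any sensing errors, but we do not claim that it is tight when they are large. The proof also does not cover sequential sensing in which the next channel depends on earlier readings in the same slot.

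## References

1. Xu, Z., Zhang, Z., Yan, Y., Wang, S.: Channel exploration and exploitation with imperfect spectrum sensing for multiple users. In: IoTaaS 2019. LNICST, vol. 316, pp. 261–277 (2020)
2. Zhang, Z., Jiang, H., Tan, P., Slevinsky, J.: Channel exploration and exploitation with imperfect spectrum sensing in cognitive radio networks. IEEE J. Sel. Areas Commun. **31**(3), 429–441 (2013)
3. Anandkumar, A., Michael, N., Tang, A.K., Swami, A.: Distributed algorithms for learning and cognitive medium access with logarithmic regret. IEEE J. Sel. Areas Commun. **29**(4), 731–745 (2011)
4. Boursier, E., Perchet, V.: SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. In: NeurIPS (2019)
5. Wang, P.-A., Proutiere, A., Ariu, K., Jedra, Y., Russo, A.: Optimal algorithms for multiplayer multi-armed bandits. In: AISTATS (2020)
6. Zuo, J., Zhang, X., Joe-Wong, C.: Observe before play: multi-armed bandit with pre-observations. In: AAAI (2020). arXiv:1911.09458
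7. Tan, L.T., Le, L.B.: Channel assignment with access contention resolution for cognitive radio networks. IEEE Trans. Veh. Technol. **61**(6) (2012). arXiv:1404.1674
8. Halfin, S., Whitt, W.: Heavy-traffic limits for queues with many exponential servers. Oper. Res. **29**(3), 567–588 (1981)
9. Berger, A., Kuszmaul, W., Polak, A., Tidor, J., Wein, N.: Memoryless worker-task assignment with polylogarithmic switching cost. In: ICALP (2022). arXiv:2008.10709
10. Smolensky, R.: On representations by low-degree polynomials. In: FOCS (1993)
11. Moran, S., Rashtchian, C.: Shattered sets and the Hilbert function. In: MFCS (2016). arXiv:1511.08245
12. Chattopadhyay, E., Hatami, P., Lovett, S., Tal, A.: Pseudorandom generators from the second Fourier level and applications to AC0 with parity gates. In: ITCS (2019)
13. Chattopadhyay, E., Hatami, P., Lee, C.H., Lovett, S., Tal, A., Viola, E.: Exponential correlation bounds for polynomials. arXiv:2609.28839 (2026)
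14. OpenAI: Unbounded violations of the square-root degree bound. Preprint, github.com/openai/math (2026)
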